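# A nearly optimal approximation for generalized min-sum \(k\)-clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of splitting a set into \(k\) clusters of minimum total cost, where the cost of a cluster is supplied by an oracle. The cost is assumed only to be monotone, zero on singletons, and subadditive on intersecting sets. For unbounded \(k\), Levin placed the best approximation ratio between \(2\) and \(4k-3\). We give a randomized polynomial-time \(O(\sqrt k)\)-approximation algorithm, and we prove that every randomized algorithm with polynomially many oracle calls has ratio \(\Omega(\sqrt{k/\log k})\). Randomization is essential: for deterministic algorithms the best ratio lies between \(\Omega(k/\log k)\) and \(k\). Both lower bounds are unconditional, and they persist if the algorithm may use polynomially many extra clusters.

**Classification:** F.2.2; G.2.1; G.3.

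**Keywords:** value oracles, clustering, diversities, Shapley value, randomized algorithms.

## 1 Introduction

Let \(E\) be a set of \(n\) points, and let \(c\) be a function on the subsets of \(E\) with the following properties:

1. \(c(S)=0\) whenever \(|S|\le 1\).
2. \(c(S')\le c(S)\) whenever \(S'\subseteq S\).
3. \(c(S\cup S')\le c(S)+c(S')\) whenever \(S\cap S'\ne\emptyset\).

The \(k\) MIN-SUM problem, introduced by Levin [11], asks for a partition of \(E\) into clusters \(S_1,\dots,S_k\) that minimizes \(\sum_i c(S_i)\). The integer \(k<n\) is part of the input. Moving a point into a cluster of its own never increases the cost, so we accept any partition with at most \(k\) clusters. The function \(c\) is available only through an oracle. An oracle call, an arithmetic operation, and a draw from a uniform or exponential distribution each count as one step.

Functions with Properties 1–3 have since been studied, as a generalization of metrics, under the name *diversities* (Bryant and Tupper [3, 4]). Examples include the diameter of a set, the length of its optimal Steiner tree, and the length of its optimal tour. The \(k\) min-sum problem thus asks how much of metric clustering survives when only the axioms are retained.

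When \(c\) is the diameter, Charikar and Panigrahy [5] gave a constant-factor approximation for all \(k\), and Doddi et al. [6] showed that any ratio below 2 is NP-hard to achieve. For general \(c\), Levin [11] presented a ratio of 2 for fixed \(k\), a ratio of \(4k-3\) for unbounded \(k\), and an unconditional lower bound of 2. We know of no later improvement. These bounds leave open both a constant ratio and a linear one. We show that the answer is \(\sqrt k\), up to a factor \(O(\sqrt{\log k})\).

| | Lower bound | Upper bound |
|---|---|---|
| Levin [11] | \(2\) | \(4k-3\) |
| Randomized algorithms | \(\Omega(\sqrt{k/\log k})\), Theorem 14 | \(O(\sqrt k)\), Theorem 12 |
| Deterministic algorithms | \(\Omega(k/\log k)\), Theorem 15 | \(k\), Proposition 4 |

Square-root ratios are familiar for submodular costs, from the work of Svitkina and Fleischer [16] and of Goemans et al. [7]. Our randomized lower bound adapts their hidden-set construction. Their algorithms, however, rely on submodularity, and their ratios grow with the size of the ground set. For subadditive functions, Badanidiyuru et al. [1] obtained an approximation of the entire function within \(\tilde O(\sqrt n)\) using the stronger demand oracle. They also showed that deterministic algorithms with a value oracle lose a factor \(n^{1-\varepsilon}\) in that task.

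Our main contribution is the algorithm. It learns about the unknown optimal partition from the marginal costs of points inserted in random order. A first stage finds \(O(k)\) clusters, and a second stage merges them into \(k\) by clustering one representative of each. This two-stage scheme is standard for \(k\)-median [9]. Each of our stages loses a factor \(O(\sqrt k)\), and Properties 2 and 3 make the losses add rather than multiply.

**Paper outline.** Section 2 treats an auxiliary selection problem for monotone set functions. Section 3.1 uses it to obtain an \(O(\sqrt n)\)-approximation, which is the second stage. Section 3.2 presents the first stage, and Section 3.3 combines the two. Section 3.4 proves the lower bounds, and Section 4 states what remains open.

## 2 The selection problem

Let \(f\) be a real function on the subsets of a finite set \(U\). For a vector \(x\in\mathbb R^U\) we write \(x(S)=\sum_{e\in S}x_e\).

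Given an ordering of a set \(S\subseteq U\), the *marginal* of \(e\in S\) is \(f(T\cup\{e\})-f(T)\), where \(T\) is the set of predecessors of \(e\). The marginals sum to \(f(S)-f(\emptyset)\). The expected marginal of \(e\) in a uniformly random ordering of \(S\) is its *Shapley value* [15], denoted by \(\phi_e(f,S)\). It is linear in \(f\).

A set \(H\subseteq U\) has *oscillation at most \(b\)* if \(|f(T)-f(T')|\le b\) whenever \(T\setminus H=T'\setminus H\). For monotone \(f\), this says that \(f(T\cup H)\le f(T)+b\) for all \(T\). The following tool is a direct consequence of Owen's formula [13] and Bessel's inequality.

**Lemma 1** *If \(H\) has oscillation at most \(b\), then \(\sum_{e\in H\cap S}\phi_e(f,S)^2\le \pi^2b^2/4\) for every \(S\subseteq U\).*

**Proof.** For \(0<t<1\), let \(R_t\) contain each element of \(S\) independently with probability \(t\). Put \(m_e(t)=\mathbb E[f(R_t\cup\{e\})-f(R_t\setminus\{e\})]\). Ordering \(S\) by independent uniform arrival times in \([0,1]\) gives \(\phi_e(f,S)=\int_0^1m_e(t)\,dt\).

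The variables \(\chi_e=(\mathbf 1[e\in R_t]-t)/\sqrt{t(1-t)}\) are orthonormal and have mean zero, and \(\mathbb E[f(R_t)\chi_e]=\sqrt{t(1-t)}\,m_e(t)\). By assumption there is a function \(a\) with \(|f(T)-a(T\setminus H)|\le b/2\) for all \(T\). For \(e\in H\cap S\), the variable \(a(R_t\setminus H)\) is independent of \(\chi_e\). Bessel's inequality, applied to \(f(R_t)-a(R_t\setminus H)\), therefore gives
\[
t(1-t)\sum_{e\in H\cap S}m_e(t)^2\le b^2/4 .
\]
By the triangle inequality, the Euclidean norm of \((\phi_e(f,S))_{e\in H\cap S}\) is at most \(\frac b2\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\frac{\pi b}{2}\). ■

In the *selection problem* we have an oracle for a monotone function \(f\) whose marginals are at most \(M\), and prices \(p_e\in[0,M]\). We are also given a family \(\mathcal F\) of subsets of \(U\) over which linear functions can be minimized in polynomial time. We seek \(S\in\mathcal F\) for which \(f(S)+p(S)\) is small.

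Our algorithm has positive parameters \(\varepsilon\) and \(\theta_e\), \(e\in U\). It runs the perturbed-leader method of Kalai and Vempala [10], penalizing each element by the square of its estimated Shapley value.

**Algorithm 2**

1. Set \(N=|U|\), \(\Lambda=M+M^2/(4\min_e\theta_e)\) and \(J=\lceil(2N^2\Lambda/\varepsilon)^2\rceil\).
2. For \(t=1,\dots,J\):
   - (a) Draw a fresh uniform vector \(z\in[0,\Lambda\sqrt J]^U\). Find \(S^t\in\mathcal F\) minimizing \(z(S)+\sum_{s<t}\ell^s(S)\).
   - (b) For \(e\in S^t\), let \(g^t_e\) be the average marginal of \(e\) in \(N\) independent random orderings of \(S^t\). For \(e\notin S^t\), let \(g_e^t=0\).
   - (c) Set \(\ell^t_e=p_e+(g_e^t)^2/(4\theta_e)\) for all \(e\in U\).
3. Return the set \(S^t\) with the smallest value of \(f(S^t)+p(S^t)\).

The running time is polynomial in \(N\) and \(\Lambda/\varepsilon\).

**Theorem 3** *Let \(H\in\mathcal F\) be a disjoint union of sets \(H_j\), where \(H_j\) has oscillation at most \(b_j\) and \(\theta_e\) takes a common value \(\theta_j\) on \(H_j\). The output \(S\) of Algorithm 2 satisfies*
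\[
\mathbb E[f(S)+p(S)]\le f(\emptyset)+p(H)+\theta(U)+\sum_j\frac{b_j^2}{\theta_j}+\varepsilon .
\]

**Proof.** Let \(\mathbb E_t\) denote expectation conditioned on the iterations before \(t\), and let \(x_e^t\) be the corresponding probability that \(e\in S^t\). The vector \(x^t\) is determined by \(\ell^1,\dots,\ell^{t-1}\). Theorem 1.1(a) of [10] gives, for every sequence of vectors \(\ell^t\in[0,\Lambda]^U\),
\[
\sum_{t=1}^J\langle\ell^t,x^t\rangle\le\sum_{t=1}^J\ell^t(H)+(N^2+N)\Lambda\sqrt J\le\sum_{t=1}^J\ell^t(H)+\varepsilon J. \tag{1}
\]
(We apply it to the vectors \(\ell^t/\Lambda\) with rate \(1/\sqrt J\). Its parameters \(D,R,A\) are then at most \(N\).) Since (1) holds for every sequence, it holds for the sequence generated by the algorithm.

We first bound the left side from below. As \(g_e^t\) vanishes unless \(e\in S^t\), the Cauchy–Schwarz inequality gives
\[
\mathbb E_t[g_e^t]\le\sqrt{x_e^t\,\mathbb E_t[(g_e^t)^2]}\le\theta_e+\frac{x_e^t\,\mathbb E_t[(g_e^t)^2]}{4\theta_e}.
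\]
Summing over \(e\) and using \(g^t(U)=f(S^t)-f(\emptyset)\), we obtain
\[
\mathbb E_t[f(S^t)+p(S^t)]\le f(\emptyset)+\theta(U)+\mathbb E_t\langle\ell^t,x^t\rangle. \tag{2}
\]

For the right side, condition on \(S^t\). Every marginal of an element \(e\in H_j\cap S^t\) lies in \([0,b_j]\). Hence \(g_e^t\) has mean \(\phi_e(f,S^t)\) and variance at most \(b_j^2/(4N)\). By Lemma 1, the expectation of \(\sum_{e\in H_j}(g_e^t)^2\) is at most \((\pi^2+1)b_j^2/4\le4b_j^2\). Thus
\[
\mathbb E[\ell^t(H)]\le p(H)+\sum_jb_j^2/\theta_j. \tag{3}
\]
Averaging (2) over \(t\) and applying (1) and (3) proves the theorem. ■

## 3 The \(k\) min-sum problem

Define the *distance* \(d(u,v)=c(\{u,v\})\). It satisfies the triangle inequality, and the diameter of any set is at most its cost. Two applications of Property 3 give
\[
c(X\cup Y)\le c(X)+c(Y)+d(u,v)\qquad\text{for all }u\in X,\ v\in Y. \tag{4}
\]
The *components* of a family of subsets of \(E\) are the connected components of the hypergraph that it forms on \(E\). By repeated use of Property 3, their total cost is at most the total cost of the family.

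Throughout, we fix an optimal partition with exactly \(k\) nonempty clusters and denote its cost by \(\mathrm{opt}\). Let \(\Delta\) be the largest diameter of an optimal cluster. Then \(\Delta\le\mathrm{opt}\le n\Delta\).

**Proposition 4** *The \(k\) min-sum problem has a deterministic polynomial-time \(k\)-approximation algorithm.*

**Proof.** For each value \(\delta\) of \(d\), compute the components of the family of pairs at distance at most \(\delta\). Return the cheapest feasible partition among these. For \(\delta=\Delta\), every optimal cluster lies inside one component. The same components are therefore generated by the optimal clusters together with at most \(k-1\) of the pairs. This partition is feasible, and it costs at most \(\mathrm{opt}+(k-1)\Delta\le k\cdot\mathrm{opt}\). ■

In Sections 3.1 and 3.2 the algorithms receive a positive number \(B\ge\mathrm{opt}\), which will later be guessed.

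### 3.1 Small ground sets

Identify \(E\) with \(\{1,\dots,n\}\). To obtain at most \(k\) clusters, it suffices to connect each of \(n-k\) points to a smaller point. We phrase this as a selection problem. A point can be connected either by a single pair, or by joining a group at one of \(O(\log n)\) distance scales.

**Algorithm 5**

1. Let \(L=\lceil\log_2n\rceil\). For \(i=0,\dots,L\), set \(r_i=B/2^i\) and do the following.
   - (a) Let \(W_i\) be the set of points that have at least \(\sqrt n\) points of \(E\) within distance \(r_i\).
   - (b) Join two points of \(W_i\) if their distance is at most \(2r_i\). The connected components of this graph are the *groups of level \(i\)*.
   - (c) Build a set \(Z_i\) by scanning \(W_i\) in increasing order and taking each point whose distance from every point already taken exceeds \(2r_i\).
2. For \(v>1\), let \(\sigma(v)\) be a point of \(\{1,\dots,v-1\}\) nearest to \(v\). Let \(U\) consist of the following elements.
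   - (a) An element \((v,i)\) for each \(i\) and each \(v\in W_i\) that is not the smallest point of its group of level \(i\). It has price \(0\) and parameter \(\theta_{(v,i)}=3r_i/\sqrt n\).
   - (b) An element \((v,*)\) for each \(v>1\) with \(d(v,\sigma(v))\le B\). It has price \(d(v,\sigma(v))\) and parameter \(\theta_{(v,*)}=B/\sqrt n\).
3. For \(S\subseteq U\) and a group \(G\) of level \(i\), put \(G_S=(G\cap Z_i)\cup\{v\in G:(v,i)\in S\}\). Let \(f(S)\) be the sum of \(c(G_S)\) over all groups of all levels. Let \(\mathcal F\) consist of the sets of \(n-k\) elements with distinct first coordinates. If \(\mathcal F\) is empty, report failure.
4. Run Algorithm 2 with \(M=2B\) and \(\varepsilon=B\), obtaining \(S\). Return the components of the family consisting of all sets \(G_S\) and all pairs \(\{v,\sigma(v)\}\) with \((v,*)\in S\).

**Theorem 6** *Algorithm 5 runs in polynomial time. If \(B\ge\mathrm{opt}\), it returns a partition with at most \(k\) clusters and expected cost at most \(30\sqrt n\,B\).*

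**Proof.** Every point of a group \(G\) of level \(i\) is within distance \(2r_i\) of \(G\cap Z_i\). By (4), the marginals of \(f\) are at most \(2B\). To minimize a linear function over \(\mathcal F\), keep the cheapest element for each point and take the \(n-k\) cheapest of these. Since \(\Lambda/\varepsilon=O(n^{3/2})\), the running time is polynomial.

The smallest point of each group of level \(i\) belongs to \(Z_i\). Hence each of the \(n-k\) points that occur in \(S\) shares a component with a smaller point. At most \(k\) points can be the smallest in their component, so there are at most \(k\) components. Their total cost is at most \(f(S)+p(S)\).

We now bound the terms in Theorem 3. The balls of radius \(r_i\) around the points of \(Z_i\) are disjoint, so \(|Z_i|\le\sqrt n\). Replacing each point of a path in \(G\) by a nearby point of \(G\cap Z_i\) shows that \(G\cap Z_i\) is connected by pairs at distance at most \(6r_i\). Therefore
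\[
f(\emptyset)\le\sum_i6r_i|Z_i|\le12\sqrt n\,B .
\]
Also, \(\theta(U)\le\sqrt n\,B+\sum_i3\sqrt n\,r_i\le7\sqrt n\,B\).

For an optimal cluster \(V\), let \(i(V)\) be the largest \(i\le L\) with \(c(V)\le r_i\). Then \(r_{i(V)}\le2c(V)+B/n\), and so \(\sum_Vr_{i(V)}\le3B\). Let \(V^-\) be \(V\) without its smallest point. We define \(H_V\subseteq U\) as follows.

- If \(|V|<\sqrt n\), let \(H_V=\{(v,*):v\in V^-\}\). Each \(v\in V^-\) satisfies \(d(v,\sigma(v))\le c(V)\le B\), so these elements exist and \(p(H_V)\le\sqrt n\,c(V)\). The oscillation of \(H_V\) is \(b_V=0\).
- If \(|V|\ge\sqrt n\), put \(i=i(V)\) and let \(H_V=\{(v,i):v\in V^-\}\). Here \(V\subseteq W_i\), and \(V\) lies in a single group \(G\) of level \(i\), so these elements exist. Their prices are zero, and they affect only the term of \(f\) that belongs to \(G\). By (4), \(c(G_T\cup V)\le c(G_T)+c(V)+2r_i\) for every \(T\subseteq U\). Thus the oscillation is at most \(b_V=3r_i\), and \(H_V\) contributes \(3\sqrt n\,r_i\) to the sum in Theorem 3.

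The set \(H=\bigcup_VH_V\) belongs to \(\mathcal F\). Its price is at most \(\sqrt n\,B\), and the sum in Theorem 3 is at most \(9\sqrt n\,B\). The expected cost is therefore at most \((12+1+7+9)\sqrt n\,B+B\le30\sqrt n\,B\). ■

### 3.2 Reducing the size of the ground set

We next find \(O(k)\) clusters of total cost \(O(\sqrt k\,B)\), with no dependence on \(n\) in either bound. We first cut \(E\) into pieces of diameter \(O(B)\), using balls with exponentially distributed radii as in Bartal [2]. We then delete parts of the pieces until the remainder is cheap. The deletion rule is modeled on Pitt's randomized algorithm for vertex cover [14].

**Algorithm 7**

1. Choose a maximal set \(\{u_1,\dots,u_m\}\) whose pairwise distances exceed \(B\). Put \(\beta=\ln(2k)/B\).
2. For \(i=1,\dots,m\), draw \(\xi_i\) from the exponential distribution with rate \(\beta\). The unassigned points within distance \(B+\min\{\xi_i,2B\}\) of \(u_i\) form a *piece*. Discard empty pieces, and fix a point \(a_P\) in each piece \(P\).
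3. Put \(\rho=B/\sqrt k\). Join two points of the same piece if their distance is at most \(\rho\), and call the connected components *atoms*. Give each atom \(X\) the weight \(w(X)=c(X)+\rho\). For a set \(T\) of atoms, define
\[
f(T)=\sum_Pc\Bigl(\{a_P\}\cup\bigl(P\cap\textstyle\bigcup T\bigr)\Bigr).
\]
4. Let \(S\) be the set of all atoms. While \(f(S)>20\sqrt k\,B\), but at most \(16k\) times:
   - (a) Order \(S\) uniformly at random, and pick an atom \(X\) with probability proportional to its marginal.
   - (b) Delete \(X\) from \(S\) with probability \(\rho/w(X)\).
5. Return the partition consisting of the deleted atoms and the nonempty sets \(P\cap\bigcup S\).

Every point is within distance \(B\) of some \(u_i\), so the pieces partition \(E\). Each piece has diameter at most \(6B\). If \(B\ge\mathrm{opt}\), then no optimal cluster contains two of the points \(u_i\), and so \(m\le k\).

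We say that an optimal cluster is *split* if it meets two pieces. Mendel and Naor [12] proved exponential bounds on the probability that a random partition keeps one given set intact. Grandoni, Gupta and Yadav [8] used a random radius that avoids all optimal clusters in their parameterized algorithm for the sum of diameters. We need all the clusters to survive all the cuts with inverse polynomial probability.

**Lemma 8** *If \(B\ge\mathrm{opt}\), then with probability at least \(1/(4k)\) no optimal cluster is split.*

**Proof.** Put \(\alpha=1-1/(2k)\). Suppose that \(j\) balls remain to be drawn, that each optimal cluster is either entirely unassigned or contained in one piece, and that the unassigned clusters have total cost \(W\le B\). We prove by induction on \(j\) that, with probability at least \(\alpha^je^{-\beta W}\), no cluster is ever split. The case \(j=0\) is trivial.

Let \(u\) be the next center. For each unassigned cluster \(V\), define
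\[
I_V=\Bigl[\min_{v\in V}d(u,v)-B,\ \max_{v\in V}d(u,v)-B\Bigr).
\]
This interval has length at most \(c(V)\), and the ball of radius \(B+x\) splits \(V\) exactly when \(x\in I_V\). Let \(F=[0,2B]\setminus\bigcup_VI_V\), and let \(\lambda(x)\) be the measure of \(F\cap[0,x]\). Then \(\lambda(2B)\ge2B-W\ge B\).

If the next exponential variable takes a value \(x\in F\), then the new ball splits no cluster, and it contains every \(V\) whose interval meets \([0,x]\). These clusters have total cost at least \(x-\lambda(x)\). By induction, the probability that no cluster is ever split is at least
\[
\begin{aligned}
\int_F\beta e^{-\beta x}\,\alpha^{j-1}e^{-\beta(W-x+\lambda(x))}\,dx
&=\alpha^{j-1}e^{-\beta W}\int_F\beta e^{-\beta\lambda(x)}\,dx\\
&=\alpha^{j-1}e^{-\beta W}\bigl(1-e^{-\beta\lambda(2B)}\bigr)\ \ge\ \alpha^je^{-\beta W}.
\end{aligned}
\]
Initially \(j=m\le k\) and \(W\le B\), which gives a probability of at least \(\frac12\cdot\frac1{2k}\). ■

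Assume now that \(B\ge\mathrm{opt}\) and that no optimal cluster is split. Call an optimal cluster *large* if its cost exceeds \(\rho\), and *small* otherwise. There are at most \(\sqrt k\) large clusters, and every small cluster lies inside one atom.

Let \(\mathcal A\) be the set of atoms that meet no large cluster. Each of them is a union of small clusters, so \(|\mathcal A|\le k\). If \(X\in\mathcal A\) consists of \(j\) small clusters, then by (4), \(c(X)\) is at most their total cost plus \((j-1)\rho\). Hence
\[
\sum_{X\in\mathcal A}w(X)\le B+k\rho\le2k\rho. \tag{5}
\]
The algorithm does not know \(\mathcal A\). The next lemma shows that Step 4(a) nevertheless picks an atom of \(\mathcal A\) at least half of the time.

**Lemma 9** *Under these assumptions, every set \(S\) of atoms satisfies*
\[
\sum_{X\in S\setminus\mathcal A}\phi_X(f,S)\le10\sqrt k\,B .
\]

**Proof.** For a set \(T\) of atoms, let \(\overline T\) be the union of the optimal clusters that meet an atom of \(T\). Define
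\[
\bar f(T)=\sum_Pc\bigl(\{a_P\}\cup(P\cap\overline T)\bigr),\qquad h=\bar f-f .
\]
Each cluster in \(\overline T\) lies in one piece \(P\) and meets \(P\cap\bigcup T\). Properties 2 and 3 therefore give \(0\le h\le B\). Also \(h(\emptyset)=0\).

Apply Lemma 1 to \(h\) with \(H=\mathcal A\) and \(b=B\). Since \(|\mathcal A|\le k\), the Cauchy–Schwarz inequality gives
\[
\sum_{X\in S\setminus\mathcal A}\phi_X(h,S)=h(S)-\sum_{X\in S\cap\mathcal A}\phi_X(h,S)\ge-\frac\pi2\sqrt k\,B. \tag{6}
\]

Next we bound the marginals of \(\bar f\) in an arbitrary ordering of \(S\). Let \(X\in S\setminus\mathcal A\) lie in the piece \(P\), and let \(T\) be its set of predecessors. Call an optimal cluster *new* if it meets \(X\) but no atom of \(T\). The arrival of \(X\) adds the new clusters to the set \(Y=\{a_P\}\cup(P\cap\overline T)\). We add them one at a time.

First add each new large cluster \(V\). By (4), this raises the cost of \(Y\) by at most \(c(V)+6B\). Now \(Y\) contains all the large clusters that meet \(X\). There is at least one such cluster, so \(Y\) meets \(X\).

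As long as \(X\not\subseteq Y\), the connectivity of \(X\) provides a point \(v\in X\setminus Y\) within distance \(\rho\) of \(Y\). The optimal cluster \(V\) of \(v\) is new and small, and adding it raises the cost by at most \(c(V)+\rho\). Once \(X\subseteq Y\), the set \(Y\) contains every new cluster.

Each cluster is new at most once in the ordering. Summing over \(X\) and averaging over orderings, we get
\[
\sum_{X\in S\setminus\mathcal A}\phi_X(\bar f,S)\le B+6B\sqrt k+k\rho\le8\sqrt k\,B. \tag{7}
\]
The lemma follows from (6), (7) and \(f=\bar f-h\). ■

**Theorem 10** *If \(B\ge\mathrm{opt}\), then with probability at least \(1/(8k)\) Algorithm 7 returns at most \(17k\) clusters of total cost at most \(36\sqrt k\,B\).*

**Proof.** There are at most \(k\) pieces and at most \(16k\) deleted atoms, so only the cost needs an argument. Fix pieces that split no optimal cluster. By Lemma 8, it suffices to prove the cost bound with conditional probability at least \(1/2\).

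In an iteration of Step 4, an atom \(X\in S\) is deleted with probability
\[
\frac{\phi_X(f,S)}{f(S)}\cdot\frac{\rho}{w(X)} .
\]
Conditioned on the past, the expected weight deleted in the iteration is therefore \(\rho\). Since \(f(S)>20\sqrt k\,B\), Lemma 9 shows that at least \(\rho/2\) of this comes from \(\mathcal A\).

Let \(\tau\) be the number of iterations. By (5), \(\mathbb E[\tau]\,\rho/2\le2k\rho\). Hence \(\mathbb E[\tau]\le4k\), and the expected total deleted weight is at most \(4k\rho\). By two applications of Markov's inequality, with probability at least \(1/2\) we have \(\tau<16k\) and the deleted weight is at most \(16k\rho=16\sqrt k\,B\). In that event the deleted atoms cost at most \(16\sqrt k\,B\), and the other clusters cost at most \(f(S)\le20\sqrt k\,B\). ■

### 3.3 Arbitrary ground sets

**Algorithm 11**

1. Compute the partition of Proposition 4.
2. For each positive number \(B=2^jd(u,v)\) with \(u,v\in E\) and \(0\le j\le\lceil\log_2n\rceil\), repeat the following \(16kn\) times.
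   - (a) Run Algorithm 7, obtaining a partition \(\mathcal P\). If it has at most \(k\) clusters, record it.
   - (b) Otherwise, form a set \(E'\) by taking one point from each cluster of \(\mathcal P\). Run Algorithm 5 on \(E'\) with the same \(k\) and \(B\). If it returns a partition \(\mathcal P'\), record the components of \(\mathcal P\cup\mathcal P'\).
3. Return the cheapest of the recorded partitions and the partition from Step 1.

**Theorem 12** *Algorithm 11 runs in polynomial time and always returns at most \(k\) clusters. Its cost is at most \(568\sqrt k\cdot\mathrm{opt}\) with probability at least \(1-e^{-n}\), and its expected cost is at most \(569\sqrt k\cdot\mathrm{opt}\).*

**Proof.** The algorithm makes polynomially many calls to polynomial-time procedures. In Step 2(b), the number of components equals the number of clusters of \(\mathcal P'\), so every recorded partition is feasible. If \(\mathrm{opt}=0\), then Step 1 finds an optimal solution. Otherwise, since \(\Delta\le\mathrm{opt}\le n\Delta\), one of the values tried satisfies \(\mathrm{opt}\le B\le2\,\mathrm{opt}\).

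Consider one repetition with this value. With probability at least \(1/(8k)\), the partition \(\mathcal P\) satisfies the bounds of Theorem 10. Suppose that it does. If it has at most \(k\) clusters, then we record a partition of cost at most \(72\sqrt k\cdot\mathrm{opt}\).

Otherwise \(k<|E'|\le17k\). By Property 2, the optimum of the instance on \(E'\) is at most \(\mathrm{opt}\le B\). By Theorem 6 and Markov's inequality, \(\mathcal P'\) costs at most \(60\sqrt{17k}\,B\) with probability at least \(1/2\). The recorded partition then costs at most
\[
36\sqrt k\,B+60\sqrt{17k}\,B\le284\sqrt k\,B\le568\sqrt k\cdot\mathrm{opt}.
\]

Each repetition thus succeeds with probability at least \(1/(16k)\), and all of them fail with probability at most \(e^{-n}\). By Step 1, failure contributes at most \(ke^{-n}\,\mathrm{opt}\le\mathrm{opt}\) to the expected cost. ■

### 3.4 Lower bounds for the \(k\) min-sum problem

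Let \(k\ge2\) and \(n\ge2k\). We consider algorithms that make at most \(q\) oracle calls on instances with \(n\) points. We allow them unlimited computation and as many as \(n/2\) clusters, while still comparing them with the optimum for \(k\) clusters. Put \(Q=q+n\). The sets *examined* in a run are the queried sets and the returned clusters. There are at most \(Q\) of them.

Both proofs use the same construction. Given \(\gamma,\eta>0\), let \(g(S)=\gamma|S|/n\). Let \(\psi\) be a nonnegative monotone set function that is subadditive on all pairs of sets, and suppose that \(\psi(E\setminus A)=0\) for some set \(A\) of at most \(k-1\) points. For \(|S|\ge2\), define
\[
c_0(S)=3\eta+g(S),\qquad c_\psi(S)=3\eta+\operatorname{median}\{\psi(S)-\eta,\ g(S),\ \psi(S)+\eta\}.
\]
Both functions are zero on smaller sets.

**Lemma 13** *The functions \(c_0\) and \(c_\psi\) satisfy Properties 1–3. Suppose that a run on \(c_0\) examines only sets with \(|\psi(S)-g(S)|\le\eta\). Then the run on \(c_\psi\) with the same random choices returns a partition whose cost is at least \(\gamma/(8\eta)\) times the optimum for \(c_\psi\).*

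**Proof.** The properties are immediate for \(c_0\). For \(|S|\ge2\) we have
\[
\psi(S)+2\eta\le c_\psi(S)\le\psi(S)+4\eta .
\]
Thus \(c_\psi\) is nonnegative. It is monotone because a median of monotone functions is monotone. Property 3 is trivial if one of the two sets is a singleton, and otherwise
\[
c_\psi(S\cup S')\le\psi(S)+\psi(S')+4\eta\le c_\psi(S)+c_\psi(S').
\]

The partition into \(E\setminus A\) and the singletons of \(A\) costs at most \(4\eta\) under \(c_\psi\). The two functions agree on every examined set, so the two runs return the same partition at the same cost. At least \(n/2\) points lie in clusters of size two or more, and hence this cost is at least \(\gamma/2\). ■

In both theorems we draw \(k-1\) independent uniform points of \(E\). We let \(A\) be the set of points drawn and \(\mu(S)\) the number of draws that fall in \(S\).

**Theorem 14** *For every randomized algorithm as above, there is an instance on which, with probability at least \(1-2/Q\), the returned partition costs at least*
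\[
\frac{k-1}{8\bigl\lceil\sqrt{(k-1)\ln Q}\,\bigr\rceil}\cdot\mathrm{opt}.
\]

**Proof.** Take \(\gamma=k-1\), \(\eta=\lceil\sqrt{(k-1)\ln Q}\rceil\) and \(\psi=\mu\). Fix the random choices of the algorithm. The sets that it examines on \(c_0\) do not depend on \(\mu\). For each such set \(S\), Hoeffding's inequality gives
\[
\Pr\bigl[|\mu(S)-g(S)|>\eta\bigr]\le2e^{-2\eta^2/(k-1)}\le2/Q^2 .
\]
The hypothesis of Lemma 13 therefore holds with probability at least \(1-2/Q\) over \(\mu\). By averaging, for some fixed \(\mu\) it holds with at least this probability over the choices of the algorithm. ■

Against a deterministic algorithm, we can build the queries themselves into the cost function.

**Theorem 15** *For every deterministic algorithm as above, there is an instance on which the returned partition costs at least*
\[
\frac{k-1}{16\lceil\ln(3Q)\rceil}\cdot\mathrm{opt}.
\]

**Proof.** Take \(\gamma=(k-1)/2\) and \(\eta=\lceil\ln(3Q)\rceil\). Let \(\mathcal T\) be the family of sets examined on \(c_0\). For any fixed \(R\subseteq E\),
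\[
\mathbb E\bigl[e^{-\mu(R)}\bigr]=\bigl(1-(1-e^{-1})|R|/n\bigr)^{k-1}\le e^{-g(R)},
\]
and so \(\Pr[\mu(R)<g(R)-t]\le e^{-t}\) for all \(t>0\). Since \(\sum_{m\ge0}(Qe^{-\eta})^{m+1}\le1/2\), a union bound lets us fix \(\mu\) so that
\[
\mu(R)\ge g(R)-(m+1)\eta \tag{8}
\]
whenever \(m\ge0\) and \(R=T_0\setminus(T_1\cup\dots\cup T_m)\) with \(T_0,\dots,T_m\in\mathcal T\).

Define
\[
\psi(S)=\min\Bigl\{\sum_{i=1}^m\bigl(g(T_i)+\eta\bigr)+\mu\Bigl(S\setminus\bigcup_{i=1}^mT_i\Bigr)\ :\ m\ge0,\ T_1,\dots,T_m\in\mathcal T\Bigr\}.
\]
This function is nonnegative and monotone. Concatenating two lists of sets shows that it is subadditive, and the empty list gives \(\psi(E\setminus A)=0\).

Let \(S\in\mathcal T\). The list consisting of \(S\) alone gives \(\psi(S)\le g(S)+\eta\). Conversely, by (8) with \(T_0=S\), every list has value at least
\[
\sum_{i=1}^mg(T_i)+m\eta+g\Bigl(S\setminus\bigcup_{i=1}^mT_i\Bigr)-(m+1)\eta\ \ge\ g(S)-\eta .
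\]
Thus \(|\psi(S)-g(S)|\le\eta\) for all \(S\in\mathcal T\), and Lemma 13 applies. ■

Taking \(n=2k\) and \(q\) polynomial in \(n\) gives the bounds \(\Omega(\sqrt{k/\log k})\) and \(\Omega(k/\log k)\) stated in the introduction. Taking \(n=2k^a\), for any fixed positive integer \(a\), gives the same bounds for algorithms that may return \(k^a\) clusters. Theorem 14 also shows that any constant ratio requires \(2^{\Omega(k)}\) oracle calls.

## 4 Concluding remarks

The best polynomial-time ratio for the \(k\) min-sum problem is \(k^{1/2-o(1)}\) with randomization and \(k^{1-o(1)}\) without it. We have not closed the remaining gaps, which are factors of \(O(\sqrt{\log k})\) and \(O(\log k)\) respectively, and we made no attempt to optimize the constants or the running time.

It would also be interesting to find a natural additional axiom, satisfied by both diameters and tour lengths, under which a constant ratio is attainable with the oracle alone.
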